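\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=(\roman*),topsep=.3em,itemsep=.1em}

\newcommand{\GL}{\mathbf{G}}
\newcommand{\GK}{\mathbf{GK}}
\newcommand{\GW}{\mathbf{GW}}
\newcommand{\GWC}{\mathbf{GW}^{\mathrm c}}
\newcommand{\GX}{\mathbf{GW}^{\times}}
\newcommand{\LE}{\mathcal{L}_{\exists}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Diam}{\lozenge}
\newcommand{\tto}{\leftrightarrow}
\newcommand{\frz}[2]{({\downarrow}#1{:}#2)}
\newcommand{\sig}{\mathrm{sig}}
\renewcommand{\phi}{\varphi}

\title{The Least Interpolating Extension of\\ Witnessed G\"odel Modal Logic}
\author{Claude}
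\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The G\"odel modal logic $\GW$ of witnessed Kripke models is also the logic of finite models. We show that it lacks Craig interpolation, and we determine exactly what must be added to restore it: one quantifier over truth values, which compares an increasing formula with a decreasing one. Over finite models, the resulting logic has Lyndon interpolation and is still PSPACE-complete. It is the least solution, in the sense that every unravelling-invariant extension of $\GW$ with Craig interpolation expresses all of its sentences. The same results hold for crisp accessibility relations. Neither local order-invariant operators of bounded arity nor a binder that stores truth values suffice.
\end{abstract}

\section{Introduction}\label{sec:intro}

G\"odel modal logics interpret $\Box$ and $\Diam$ in Kripke models whose propositions and accessibility relation take values in $[0,1]$. The logic $\GK$ of all such models was studied by Caicedo and Rodr\'iguez~\cite{CR10,CR15}. Its modalities are infima and suprema that need not be attained, and it is not complete for finite models.

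Ferrari, Fiorentini, Giardini and Rodriguez~\cite{FFGR} introduced the logic $\GW$ of \emph{witnessed} models, in which these bounds are always attained. Using a calculus of order constraints, they showed that $\GW$ has the finite model property. They also showed that it is PSPACE-complete. The finite model property of the crisp variant $\GWC$ was obtained in~\cite{FFR}. The conclusions of~\cite{FFGR} suggest a connection between witnessed semantics and properties of intermediate predicate logics, interpolation among them. This raises the question of how interpolation behaves in $\GW$ itself.

Results on neighbouring logics point in both directions. Propositional G\"odel logic has Craig, uniform and Lyndon interpolation~\cite{Mak,BV,KL}, and non-expansive fuzzy modal logic has uniform interpolation~\cite{GSW}. Fischer Servi's intuitionistic modal logic does not have interpolation~\cite{FS}.

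When interpolation fails, one can try to repair it by enlarging the language, as Areces, Blackburn and Marx did for quantified modal logic~\cite{ABM}. There is no general reason for a least repair to exist, and a repair often destroys decidability. For modal logic with the difference operator, and for the two-variable fragment, the least repair is all of first-order logic~\cite{tC,tCC}. The closest positive result to ours is that of ten Cate and Comer~\cite{tCC}, who identify the guarded-negation fragment as the least repair of the guarded fragment.

In the present work we show that interpolation fails for $\GW$, and that $\GW$ has a least repair, of the same complexity. We add variables $x$ that range over $[0,1]$ and keep their value from world to world, together with the \emph{crossing quantifier}
\[
\exists x(\alpha\land\beta),\qquad\text{where $x$ is only positive in $\alpha$ and only negative in $\beta$.}
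\]
Its value is the height at which the increasing function $\alpha$ crosses the decreasing function $\beta$. Let $\GX$ be the resulting logic, interpreted over finite models. We prove the following, both for arbitrary and for crisp accessibility relations.
\begin{itemize}
\item $\GX$ has Lyndon interpolation (Theorem~\ref{thm:int}).
\item Every sentence of $\GX$ is expressible in every unravelling-invariant extension of $\GW$ that has Craig interpolation (Theorem~\ref{thm:min}).
\item Validity in $\GX$ is PSPACE-complete (Theorem~\ref{thm:pspace}).
\end{itemize}
Two more obvious repairs fail. It is not enough to add local order-invariant operators of bounded arity, such as the Baaz projection or graded modalities (Proposition~\ref{prop:arity}). Nor is it enough to add a binder that stores a truth value, in the style of hybrid logic (Proposition~\ref{prop:freeze}). As for frame conditions, interpolation for $\GX$ carries over to finite reflexive models, whereas over finite crisp transitive models no effectively presented repair is recursively axiomatizable (Proposition~\ref{prop:trans}).

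The proofs use nested order constraints, which we call certificates and which are inspired by the constraints of~\cite{FFGR}. To refute two certificates jointly, one has to compare a value private to the first with a value private to the second. The crossing quantifier is exactly what is needed to combine interpolants across such a case distinction. Splitting a mixed comparison by an auxiliary variable is a device from interpolation in SMT solving~\cite{CHN}. The method of proving minimality by forcing an interpolant to be unique comes from~\cite{tC,tCC}.

\section{Basic Definitions}\label{sec:basic}

\emph{Modal formulas} are built from propositional variables $p,q,\dots$ by means of $\bot$, $\top$, $\land$, $\lor$, $\to$, $\Box$ and $\Diam$. We use the usual abbreviations $\neg$ and $\tto$. A \emph{G-model} is a triple $\M=\langle W,R,e\rangle$, where $W\neq\emptyset$, $R:W\times W\to[0,1]$ and $e(w,p)\in[0,1]$. It is \emph{crisp} if $R$ takes values in $\{0,1\}$. A world $v$ is a \emph{successor} of $w$ if $R(w,v)>0$. The symbols $\bot,\top,\land,\lor$ denote $0,1,\min,\max$. The value of $a\to b$ is $1$ if $a\le b$, and $b$ otherwise. Finally,
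\[
e(w,\Box\alpha)=\inf_{v}\bigl(R(w,v)\to e(v,\alpha)\bigr),\qquad
e(w,\Diam\alpha)=\sup_{v}\bigl(R(w,v)\land e(v,\alpha)\bigr).
\]
A formula is \emph{valid} if it always has value $1$. By~\cite{FFGR}, $\GW$ is the set of modal formulas valid in all finite G-models. By~\cite{FFR}, $\GWC$ is the set of those valid in all finite crisp G-models.

From now on, \emph{model} means finite G-model. We treat two settings at once: the \emph{general setting}, in which all models are allowed, and the \emph{crisp setting}, in which only crisp ones are. Unless we say otherwise, each statement holds in both.

The auxiliary language $\LE$ adds \emph{value variables} $x,y,z,\dots$ as atoms, and the quantifier $\exists x$. Given an assignment $g$ of numbers in $[0,1]$ to the value variables, we set
\[
e_g(w,x)=g(x),\qquad e_g(w,\exists x\phi)=\sup_{r\in[0,1]}e_{g[x:=r]}(w,\phi).
\]
A \emph{sentence} has no free value variables. The \emph{symbols} of a formula are its propositional variables and its free value variables. An occurrence is \emph{positive} if it lies in the antecedents of an even number of implications, and \emph{negative} otherwise. A formula is nondecreasing in a symbol that occurs only positively, and nonincreasing in one that occurs only negatively.

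The \emph{parameters} of $\phi$ in $\M,g$ are $0$, $1$, the values of $R$ and the values of the symbols of $\phi$. There are finitely many of them. An \emph{automorphism} is an increasing bijection of $[0,1]$. We write $a\equiv_u b$ if $a\land u=b\land u$. For $c<1$, the \emph{truncation at $c$} fixes $[0,c]$ pointwise and sends $(c,1]$ to $1$.

\begin{lemma}\label{lem:basic}
Let $\phi\in\LE$.
\begin{enumerate}
\item\label{b:aut} If an automorphism $h$ is applied to $R$, $e$ and $g$, then the value $r$ of $\phi$ becomes $h(r)$. In particular, $r$ is a parameter.
\item\label{b:lev} If each value of $R$ and of the symbols of $\phi$ is replaced by a $\equiv_u$-equivalent one, then so is the value of $\phi$.
\item\label{b:max} The supremum defining $\exists x\phi$ is attained.
\item\label{b:tr} If a truncation $\tau$ is applied to $R$, $e$ and $g$, then the value $r$ of $\phi$ becomes $\tau(r)$.
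\end{enumerate}
\end{lemma}

\begin{proof}
The first part of~\ref{b:aut} is proved by induction on $\phi$. The second part follows because any non-parameter is moved by some automorphism that fixes all parameters. Point~\ref{b:lev} is also proved by induction, since $\equiv_u$ is a congruence for $\land,\lor,\to$ and is compatible with suprema.

For~\ref{b:max}, let $f(r)=e_{g[x:=r]}(w,\phi)$, and let $a<b$ be consecutive parameters of $\exists x\phi$. By~\ref{b:aut}, $f$ is either constant or the identity on $(a,b)$. In the latter case, \ref{b:lev} and $r\equiv_r b$ give $f(b)\ge r$ for all $r\in(a,b)$, so $f(b)\ge b$. Hence $f$ has a maximum.

For~\ref{b:tr}, let $\tau$ be the truncation at $c$, let $u$ be the least parameter above $c$, and let $r'$ be the new value. By~\ref{b:lev}, $r\equiv_u r'$. If $r\le c$, then $r'=r$. Otherwise $r\ge u$ by~\ref{b:aut}, so $r'>c$. Since $r'$ is a parameter of the truncated data, $r'=1$.
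\end{proof}

We write $\phi\models\psi$ if $\psi$ has value $1$ whenever $\phi$ does, for every model, world and assignment. By truncating at the value of $\psi$, one sees that
\[
\phi\models\psi\quad\text{iff}\quad\text{the value of $\phi$ never exceeds that of $\psi$}\quad\text{iff}\quad\phi\to\psi\text{ is valid.}
\]
We use these equivalences without further mention.

We also write $\alpha\preceq\beta$ for $\alpha\to\beta$, and $\alpha\prec\beta$ for $(\beta\to\alpha)\to\beta$. In both formulas, $\alpha$ is negative and $\beta$ is positive. The value of $a\prec b$ is $1$ if $a<b$, and $b$ otherwise. Hence
\begin{equation}\label{eq:lin}
\top\models(\alpha\preceq\beta)\lor(\beta\prec\alpha),\qquad
(\alpha\preceq\beta)\land(\beta\prec\alpha)\models\beta .
\end{equation}

A \emph{Lyndon interpolant} for $\phi\models\psi$ is a formula $\chi$ with $\phi\models\chi\models\psi$ such that every symbol occurring in $\chi$ with a given polarity occurs with that polarity in both $\phi$ and $\psi$. For a \emph{Craig interpolant}, polarities are ignored. We use the following theorem about propositional G\"odel logic $\GL$.

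\begin{proposition}[Kuznets and Lellmann~\cite{KL}]\label{prop:KL}
If $\phi$ and $\psi$ contain neither modalities nor quantifiers and $\phi\models\psi$, then they have a Lyndon interpolant containing neither modalities nor quantifiers.
\end{proposition}

A \emph{crossing formula} is a formula of $\LE$ in which every quantifier has the form $\exists x(\alpha\land\beta)$, where $x$ has no negative free occurrence in $\alpha$ and no positive free occurrence in $\beta$. The logic $\GX$ is the set of valid crossing sentences. It is a conservative extension of $\GW$ in the general setting, and of $\GWC$ in the crisp setting.

For $x$ not free in $\alpha$, let $\frz{x}{\alpha}\beta$ stand for $\exists x((x\tto\alpha)\land\beta)$. By Lemma~\ref{lem:basic}\ref{b:lev}, this formula stores the current value of $\alpha$ in $x$ and then evaluates $\beta$, like the freeze quantifier of~\cite{AH}. \emph{Freeze formulas} are those in which $\exists$ is used only in this way. Each of them is equivalent to a crossing formula. Indeed, if $\beta'$ is $\beta$ with the negative occurrences of $x$ renamed to a new variable $y$, then $\frz{x}{\alpha}\beta$ is equivalent to
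\[
\exists x\bigl(\exists y((\alpha\preceq y)\land\beta')\land(x\preceq\alpha)\bigr).
\]

\begin{example}\label{ex:cross}
Let $0<a_1<\dots<a_n<b_1<\dots<b_n<1$. The crisp model $\M_n$ consists of a root, where all variables have value $0$, and $2n$ leaves that are successors of the root. At the leaves, $(p,q,s)$ takes the values $(a_i,b_i,1)$ and $(a_i,b_{n+1-i},0)$, for $1\le i\le n$. Thus the leaves trace an increasing and a decreasing curve. Consider the crossing sentence $\chi=\exists x(\exists y(\alpha_1\land\alpha_2)\land\exists y(\alpha_3\land\alpha_4))$, where
\[
\begin{array}{ll}
\alpha_1=\Diam(\neg s\land(p\preceq x)\land(q\preceq y)), &
\alpha_2=\Diam(s\land(p\preceq x)\land(y\preceq q)),\\[.5ex]
\alpha_3=\Diam(s\land(x\preceq p)\land(q\preceq y)), &
\alpha_4=\Diam(\neg s\land(x\preceq p)\land(y\preceq q)).
\end{array}
\]
At the root, $\exists y(\alpha_1\land\alpha_2)$ has value $1$ iff $a_i,a_j\le g(x)$ for some $i,j$ with $i+j\ge n+1$. Similarly, $\exists y(\alpha_3\land\alpha_4)$ has value $1$ iff $g(x)\le a_i,a_j$ for some $i,j$ with $i+j\le n+1$. So $\chi$ has value $1$ iff $n$ is odd, that is, iff the curves meet.
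\end{example}

We end this section by showing that interpolation fails, and that new connectives of the usual kind do not restore it. A $k$-ary \emph{operator} takes a finite frame $\langle W,R\rangle$ and $k$ functions $W\to[0,1]$, and returns a function $W\to[0,1]$. It is \emph{order-invariant} if it commutes with automorphisms. It is \emph{local} if its value at $w$ depends only on the isomorphism type of the pointed structure generated by $w$. The modal connectives have both properties, and so do the Baaz projection, coimplication, graded modalities and transitive-closure modalities.

\begin{proposition}\label{prop:arity}
For every $k\ge2$ there is an implication in $\GK$ that has no Craig interpolant built from local order-invariant operators of arity at most $k$, even in the crisp setting. In particular, no logic between $\GK$ and $\GWC$ has Craig interpolation.
\end{proposition}

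\begin{proof}
Let $i$ range over $1,\dots,k+1$, and put
\[
\kappa(\bar p,\bar q)=\bigwedge_i\bigl((p_i\to\Box q_i)\land(\Diam q_i\to p_i)\bigr),\qquad
\delta(\bar p,\bar q)=\Diam\bigwedge_i(p_i\tto q_i).
\]
In any G-model, finite or not,
\begin{equation}\label{eq:kappa}
u\le e(w,\kappa(\bar p,\bar q))\land R(w,v)\quad\text{implies}\quad e(v,q_i)\equiv_u e(w,p_i).
\end{equation}
It follows that $\GK$ contains the implication
\[
\kappa(\bar p,\bar q)\land\delta(\bar p,\bar q)\;\to\;\bigl(\kappa(\bar p,\bar q')\to\delta(\bar p,\bar q')\bigr).
\]

Choose $0<l_1<r_1<\dots<l_{k+1}<r_{k+1}<1$. We define two crisp trees of depth one, with $p_i=l_i$ at both roots. The first has one leaf for each valuation of $\bar p$ in $\prod_i\{l_i,r_i\}$ that uses an even number of the $r_i$. The second has one leaf for each valuation that uses an odd number. Let $q_i=q'_i=l_i$ everywhere. The antecedent has value $1$ at the first root, and the consequent has value less than $1$ at the second. So it suffices to show that every formula over $\bar p$ has the same value at the two roots.

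The valuations of $\bar p$ at the leaves all have the same order type. By locality and order invariance, each formula over $\bar p$ therefore agrees, on all leaves of both trees, with a single one of $\bot,\top,p_1,\dots,p_{k+1}$. We now argue by induction. Suppose an operator is applied to at most $k$ formulas, each with equal values at the roots. On the leaves, these formulas are all independent of some $p_i$. Exchanging $l_i$ and $r_i$ gives a bijection between the two sets of leaves that preserves the arguments of the operator. Hence the operator has equal values at the roots.
\end{proof}

\section{The Certificate Language}\label{sec:cert}

We show that both lower and upper bounds on a crossing formula can be expressed by purely existential constraints. A \emph{term} $s,t$ is a value variable, $\bot$ or $\top$. We set $g(\bot)=0$ and $g(\top)=1$. \emph{Certificates} are given by
\[
A::=s\preceq t\mid s\prec t\mid t\preceq p\mid p\preceq t\mid A\land A\mid A\lor A\mid\exists xA\mid\Diam_tA\mid\Box_xA,
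\]
where $\Diam_tA$ abbreviates $t\to\Diam A$ and $\Box_xA$ abbreviates $\Box\exists x(x\land A)$. In the crisp setting, the only diamond allowed is $\Diam_\top$. Bound variables are always renamed apart.

Certificates are formulas of $\LE$, so they have truth values. They also have a two-valued reading $w,g\Vdash A$. In this reading, $\preceq$ and $\prec$ mean $\le$ and $<$, the operations $\land,\lor,\exists$ are classical, and:
\begin{itemize}
\item $w,g\Vdash\Diam_tA$ iff $g(t)=0$, or $v,g\Vdash A$ for some $v$ with $R(w,v)\ge g(t)$;
\item $w,g\Vdash\Box_xA$ iff for every successor $v$ of $w$ there is $r\ge R(w,v)$ with $v,g[x:=r]\Vdash A$.
\end{itemize}
By induction, $w,g\Vdash A$ implies $e_g(w,A)=1$.

An upper bound on $\exists x(\alpha\land\beta)$ concerns infinitely many values of $x$. The next lemma allows a whole interval of them to be certified at once.

\begin{lemma}\label{lem:gap}
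Let $A$ be a certificate, $x$ a value variable, and $a,b$ new value variables. There is a certificate $A^{(a,b)}$ such that, whenever $g(a)<g(x)<g(b)$:
\begin{enumerate}
\item\label{g:s} $e_g(w,A^{(a,b)})\le e_g(w,A)$;
\item\label{g:c} if $(g(a),g(b))$ contains no parameter of $\exists xA$ and $w,g\Vdash A$, then $w,g\Vdash A^{(a,b)}$.
\end{enumerate}
The free value variables of $A^{(a,b)}$ are among $a$, $b$ and those of $\exists xA$. Propositional variables occur in it only with polarities that they have in $A$.
\end{lemma}

\begin{proof}
A \emph{placement} $\pi$ is a total preorder on a finite set of terms, with $\bot$ in its least class, $\top$ in its greatest class, and these two classes distinct. Terms in the least class are \emph{low}, those in the greatest class are \emph{high}, and the others are \emph{inner}. Let $\Gamma_\pi$ be the conjunction of $t\preceq a$ for all low $t$ and $b\preceq t$ for all high $t$.

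For a certificate $C$ whose free value variables are placed by $\pi$, we define $C^\pi$ as follows.
\begin{itemize}
\item An atom $s\preceq t$ or $s\prec t$ is unchanged if $s,t$ are both low or both high. Otherwise it becomes $\bot\preceq\top$ if it is true in the preorder $\pi$, and $\top\preceq\bot$ if it is false.
\item If $t$ is inner, then $t\preceq p$ becomes $b\preceq p$, and $p\preceq t$ becomes $p\preceq a$. For other $t$ these atoms are unchanged.
\item The translation commutes with $\land$ and $\lor$.
\item $(\Diam_tC)^\pi$ is $\Diam_bC^\pi$ if $t$ is inner, and $\Diam_tC^\pi$ otherwise.
\item $(\exists yC)^\pi=\exists y\,D$ and $(\Box_yC)^\pi=\Box_yD$, where $D=\bigvee_{\pi'}(E_{\pi'}\land C^{\pi'})$. Here $\pi'$ ranges over the extensions of $\pi$ to $y$, and $E_{\pi'}$ is $b\preceq y$ if $y$ is high and $y\preceq a$ otherwise.
\end{itemize}
No inner variable is free in $C^\pi$. We let $A^{(a,b)}=\bigvee_\pi(\Gamma_\pi\land A^\pi)$, where $\pi$ ranges over the placements of $\bot$, $\top$, $x$ and the free value variables of $A$ in which $x$ is the only inner term.

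\ref{g:s} Let $g$ be any assignment with $g(a)<g(b)$ that sends the inner variables into $(g(a),g(b))$, in the order given by $\pi$. Let $u$ be the value of $\Gamma_\pi$, which does not depend on the world. We prove by induction on $C$ that
\[
u\land e_g(w,C^\pi)\le e_g(w,C).
\]
For atoms between terms, it suffices to show that $u\le g(t)$ whenever $s$ is strictly below $t$ in $\pi$ but $g(s)\ge g(t)$. If $t$ is high and $g(t)<g(b)$, this follows from the conjunct $b\preceq t$. Otherwise $g(t)>g(a)$ and $s$ must be low, so the conjunct $s\preceq a$ gives $u\le g(a)<g(t)$. The other atoms, $\land$, $\lor$ and $\Diam_t$ follow from monotonicity and the identity $u\land\Diam\gamma=\Diam(u\land\gamma)$.

For $\exists y$ and $\Box_y$, consider a value $r$ of $y$ and a disjunct $\pi'$ of $D$. If $y$ is low or high, then $\Gamma_{\pi'}=\Gamma_\pi\land E_{\pi'}$, and we apply the induction hypothesis to $g[y:=r]$. If $y$ is inner, we apply it to $g[y:=r']$, where $r'\in(g(a),g(b))$ has the position prescribed by $\pi'$. In that case we also have $r\land(r\to g(a))\le r'$. Thus, at every world, $u\land\exists yD$ is at most $\exists yC$, and $u\land\exists y(y\land D)$ is at most $\exists y(y\land C)$. The case of $\Box_y$ follows, since $u\land\Box\gamma$ is at most $\Box(u\land\gamma)$.

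\ref{g:c} An assignment $g$ induces a placement: terms of value at most $g(a)$ are low, terms of value at least $g(b)$ are high, and the others are ordered by value. For the induced $\pi$, clearly $w,g\Vdash\Gamma_\pi$. Moreover, $w,g\Vdash C$ implies $w,g\Vdash C^\pi$, by induction on the subcertificates $C$ of $A$. Indeed, no value of $R$ or of a propositional variable of $A$ lies in $(g(a),g(b))$. So an inner lower bound on such a value can be raised to $g(a)$'s right neighbour $g(b)$, and an inner upper bound can be lowered to $g(a)$. In the cases $\exists y$ and $\Box_y$, we take the disjunct induced by the witness for $y$, and we replace that witness by $g(a)$ if it is inner.
\end{proof}

For a crossing formula $\phi$ and a term $t$, we define certificates $[t\preceq\phi]$ and $[\phi\preceq t]$. If $\phi$ is atomic, they are the atoms $t\preceq\phi$ and $\phi\preceq t$. The other clauses are given in Fig.~\ref{fig:cert}.

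\begin{figure}[t]
\[
\begin{array}{rcl}
{[t\preceq\alpha\land\beta]}&=&[t\preceq\alpha]\land[t\preceq\beta]
\qquad\quad[\alpha\land\beta\preceq t]\;=\;[\alpha\preceq t]\lor[\beta\preceq t]\\[.6ex]
{[t\preceq\alpha\lor\beta]}&=&[t\preceq\alpha]\lor[t\preceq\beta]
\qquad\quad[\alpha\lor\beta\preceq t]\;=\;[\alpha\preceq t]\land[\beta\preceq t]\\[.6ex]
{[t\preceq(\alpha\to\beta)]}&=&\exists y\bigl([y\preceq\beta]\land((t\preceq y)\lor[\alpha\preceq y])\bigr)\\[.6ex]
{[(\alpha\to\beta)\preceq t]}&=&(\top\preceq t)\lor\exists y\exists z\bigl((y\preceq t)\land(y\prec z)\land[\beta\preceq y]\land[z\preceq\alpha]\bigr)\\[.6ex]
{[t\preceq\Box\alpha]}&=&\Box_z\exists y\bigl([y\preceq\alpha]\land((t\preceq y)\lor(z\preceq y))\bigr)\\[.6ex]
{[\Box\alpha\preceq t]}&=&(\top\preceq t)\lor\exists y\exists z\bigl((y\preceq t)\land(y\prec z)\land\Diam_z[\alpha\preceq y]\bigr)\\[.6ex]
{[t\preceq\Diam\alpha]}&=&\Diam_t[t\preceq\alpha]\\[.6ex]
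{[\Diam\alpha\preceq t]}&=&\Box_z\bigl((z\preceq t)\lor[\alpha\preceq t]\bigr)\\[.6ex]
{[t\preceq\exists x(\alpha\land\beta)]}&=&\exists x\bigl([t\preceq\alpha]\land[t\preceq\beta]\bigr)\\[.6ex]
{[\exists x(\alpha\land\beta)\preceq t]}&=&F(\top)\lor H(\bot)\lor\exists a\exists b\bigl(F(a)\land H(b)\land(F^{(a,b)}\lor H^{(a,b)})\bigr)
\end{array}
\]
Here $y,z,a,b$ are new, $F(x)=[\alpha\preceq t]$ and $H(x)=[\beta\preceq t]$. In the crisp setting, two clauses change:
\[
[\Box\alpha\preceq t]=(\top\preceq t)\lor\Diam_\top[\alpha\preceq t],\qquad
[t\preceq\Diam\alpha]=(t\preceq\bot)\lor\Diam_\top[t\preceq\alpha].
\]
\caption{Certificates for bounds on crossing formulas.}\label{fig:cert}
\end{figure}

\begin{proposition}\label{prop:cert}
Let $\phi$ be a crossing formula, and let $\theta$ be $t\preceq\phi$ or $\phi\preceq t$.
\begin{enumerate}
\item\label{c:s} $[\theta]\models\theta$.
\item\label{c:c} If $e_g(w,\theta)=1$, then $w,g\Vdash[\theta]$.
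\item\label{c:p} The free value variables of $[\theta]$ are among those of $\theta$. Propositional variables occur in $[\theta]$ only with polarities that they have in $\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
We argue by induction on $\phi$. Point~\ref{c:p} is clear from the clauses, and the cases of atoms, $\land$ and $\lor$ are immediate. In the remaining cases we identify formulas with their values.

\emph{Implication.} We have $t\le\alpha\to\beta$ iff $t\le\beta$ or $\alpha\le\beta$. This proves both points for the lower bound, with witness $y=\beta$. For $t<1$, we have $\alpha\to\beta\le t$ iff $\beta<\alpha$ and $\beta\le t$. This proves~\ref{c:c} for the upper bound, with $y=\beta$ and $z=\alpha$. It also proves~\ref{c:s}, because for $y\le t<1$ the atom $y\prec z$ has value $1$ only if $y<z$.

\emph{Modalities.} For~\ref{c:c} in the two clauses with $\Box_z$, take $z=R(w,v)$ and $y=e_g(v,\alpha)$. For~\ref{c:s}, the induction hypothesis shows that these certificates entail $\Box(t\to\alpha)$ and $\Box(\alpha\to t)$. These are equivalent to $t\to\Box\alpha$ and $\Diam\alpha\to t$, respectively.

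For $t<1$, we have $e_g(w,\Box\alpha)\le t$ iff some $v$ satisfies $e_g(v,\alpha)\le t$ and $e_g(v,\alpha)<R(w,v)$. This gives~\ref{c:c}, with $y=e_g(v,\alpha)$ and $z=R(w,v)$. Conversely, if the certificate has value $1$, then $y\le t$ and $y<z\le\Diam(\alpha\to y)$ for some $y,z$. So some $v$ satisfies $e_g(v,\alpha)\le y<R(w,v)$, which gives~\ref{c:s}. The clause for $t\preceq\Diam\alpha$ and the two crisp clauses follow directly from the existence of witnessing worlds.

\emph{Crossing quantifier.} The lower bound follows from Lemma~\ref{lem:basic}\ref{b:max}. For the upper bound, let $I$ be the set of values of $x$ for which $\alpha\le t$, and $K$ the set for which $\beta\le t$. By the polarity restriction, $I$ is an initial segment of $[0,1]$ and $K$ is a final segment. The bound holds iff $I\cup K=[0,1]$.

Suppose that the certificate has value $1$. Its first two disjuncts give $1\in I$ or $0\in K$. Its third disjunct gives $[0,a]\subseteq I$ and $[b,1]\subseteq K$, and Lemma~\ref{lem:gap}\ref{g:s} gives $(a,b)\subseteq I\cup K$. This proves~\ref{c:s}.

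Conversely, let $I\cup K=[0,1]$. We may assume that $1\notin I$ and $0\notin K$, so that $0\in I$. Let $a$ be the largest parameter of $\theta$ in $I$, and let $b$ be the next parameter. Then $b\in K$. Any point of $(a,b)$ lies in $I$ or in $K$, so Lemma~\ref{lem:gap}\ref{g:c} yields $F^{(a,b)}$ or $H^{(a,b)}$. This proves~\ref{c:c}.
\end{proof}

\section{The Logic $\GX$}\label{sec:logic}

We first prove interpolation. Let $A$ and $B$ be certificates, and let $c$ be a term that is not a free variable of $A$. A \emph{separator} for $(A,B,c)$ is a crossing formula $J$ such that:
\begin{itemize}
\item $A\models J$ and $J\land B\models c$;
\item every symbol occurring in $J$ with a given polarity occurs with that polarity in $A$ and with the opposite polarity in $B$.
\end{itemize}
Equivalently, $J$ is a Lyndon interpolant for $A\models B\to c$. The next lemma is the only place where the construction of separators introduces a quantifier.

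\begin{lemma}\label{lem:split}
Let $s,t$ be terms such that $s$ is neither a free variable of $B$ nor the variable $c$, and $t$ is not a free variable of $A$. Let $z$ be new. Then $(A,B,c)$ has a separator if both triples in one of the following rows do:
\[
\begin{array}{ll}
\bigl(A\land(s\preceq z),\;B\land(z\preceq t),\;c\bigr),\qquad&
\bigl(A\land(z\preceq s),\;B\land(t\prec z),\;c\bigr);\\[.6ex]
\bigl(A\land(s\preceq z),\;B\land(z\prec t),\;c\bigr),&
\bigl(A\land(z\preceq s),\;B\land(t\preceq z),\;c\bigr).
\end{array}
\]
\end{lemma}

\begin{proof}
Let $J_1$ and $J_2$ be separators for the left and right triples of a row. Then $z$ is only positive in $J_1$ and only negative in $J_2$, so $J=\exists z(J_1\land J_2)$ is a crossing formula. Giving $z$ the value of $s$ shows that $A\models J$. By~\eqref{eq:lin}, one of the two atoms added to $B$ has value $1$, whatever the value of $z$. Hence $J_1\land J_2\land B\models c$, and so $J\land B\models c$. If $s$ or $t$ is a variable, it occurs on one side only and is therefore not free in $J$. The polarity condition is thus inherited from $J_1$ and $J_2$.
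\end{proof}

\begin{lemma}\label{lem:sep}
Let $A,B$ be certificates, and let $c$ be a term that is not a free variable of $A$. If $A\land B\models c$, then $(A,B,c)$ has a separator.
\end{lemma}

\begin{proof}
We argue by induction on the maximum of the modal depths of $A$ and $B$. Only truth values are used in this proof, not the reading $\Vdash$.

\smallskip\noindent
\emph{Step 1: normal form.} Call a value variable \emph{shared} if it is free in both $A$ and $B$, and \emph{private} otherwise. If a shared $z$ has positive occurrences in $A$, replace them by a new $z'$, add the conjunct $z'\preceq z$, and quantify $z'$ existentially. Treat negative occurrences in the same way, with a conjunct $z\preceq z''$. Do the same in $B$. The new certificates are equivalent to the old ones and have the same polarities. Shared variables now occur neither under a modality nor as the subscript of a diamond.

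Next, move the quantifiers that are outside modalities to the front, and distribute $\land$ over $\lor$. This gives $\bigvee_i\exists\bar xA_i$ and $\bigvee_j\exists\bar yB_j$. Let $X$ consist of $\bot$, $\top$ and the private variables free in the $A_i$. Let $Y$ consist of $\bot$, $\top$, $c$ and the private variables free in the $B_j$. By~\eqref{eq:lin}, we can split the disjuncts further so that each $A_i$ has a conjunct $s\preceq t$ or $t\prec s$ for all $s,t\in X$. We do the same for the $B_j$ and $Y$.

We have $A_i\land B_j\models c$ for all $i,j$. Separators $J_{ij}$ for these pairs contain no free private variables, so $\bigvee_i\bigwedge_jJ_{ij}$ is then a separator for $(A,B,c)$. We may therefore assume that each $P\in\{A,B\}$ has the form
\[
P_0\land\Box U_P\land\bigwedge_k\Diam_{t_k}T_k ,
\]
where $P_0$ is a conjunction of atoms. Here $U_P$ is the conjunction of the certificates $\exists x((\top\preceq x)\land U)$, one for each conjunct $\Box_xU$ of $P$; an empty conjunction is $\bot\preceq\top$. The $t_k$ and the free value variables of $U_P$ and $T_k$ lie in $X$ if $P=A$, and in $Y$ if $P=B$.

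\smallskip\noindent
\emph{Step 2: deciding the order.} Apply both rows of Lemma~\ref{lem:split} to every pair $(s,t)\in X\times Y$ in turn, keeping $X$ and $Y$ fixed. This only adds atoms to $A_0$ and $B_0$. It suffices to treat each of the finitely many resulting pairs, which we again call $A,B$.

Let $\Theta_P$ be the conjunction of the atoms of $P_0$ that contain no propositional variable, and let $\Theta=\Theta_A\land\Theta_B$. The values of these formulas do not depend on the world. By construction,
\begin{equation}\label{eq:dec}
\Theta\models s\preceq s'\quad\text{or}\quad\Theta\models s'\prec s,\qquad\text{for all }s,s'\in X\cup Y.
\end{equation}

If $A_0\land B_0\models c$, then Proposition~\ref{prop:KL}, applied to $A_0\models B_0\to c$, provides a separator. This covers modal depth $0$. Otherwise, fix a valuation $g$ of all symbols under which $A_0\land B_0$ has value $1$ and $g(c)<1$. After truncation, we may assume that $g$ takes no value in $(g(c),1)$. For $s,s'\in X\cup Y$, \eqref{eq:dec} yields:
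\begin{enumerate}[label=(\alph*)]
\item\label{o:lt} if $g(s)<g(s')$, then $\Theta\models s\prec s'$;
\item\label{o:le} if $g(s)\le g(s')$ and $g(s)<1$, then $\Theta\models s\preceq s'$.
\end{enumerate}

\smallskip\noindent
\emph{Step 3: a diamond without a witness.} We claim that $A$ or $B$ has a conjunct $\Diam_tT$ with $g(t)>0$ such that
\begin{equation}\label{eq:kill}
N=U_A\land U_B\land T\text{ has value less than $g(t)$ under $g$, at every world of every model.}
\end{equation}
Suppose not. For each conjunct $\Diam_tT$ with $g(t)>0$, choose a model and a world at which the corresponding $N$ has value at least $g(t)$. Take the disjoint union of these models. Add a root whose valuation is given by $g$, with an edge of value $g(t)$ to each chosen world. In the crisp setting $t=\top$, so the new model is crisp. At its root $A\land B$ has value $1$, while $g(c)<1$. This contradiction proves the claim.

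Fix such a conjunct, and let $m\in X\cup Y$ have the largest $g$-value below $g(t)$. Then $g(m)\le g(c)$, so \ref{o:lt} and~\ref{o:le} give
\begin{equation}\label{eq:mtc}
\Theta\models(m\prec t)\land(m\preceq c).
\end{equation}

We show that $\Theta\land N\models m$. Otherwise $\Theta\land N$ has value $1$ at some world, under some $g'$ with $g'(m)<1$. Truncate at $g'(m)$. By \ref{o:lt} and~\ref{o:le}, the terms $s\in X\cup Y$ with $g(s)\le g(m)$ are ordered in the same way by $g'$ and by $g$. By~\ref{o:lt}, every other term of $X\cup Y$ now has $g'$-value $1$. After applying an automorphism to the model and to $g'$, we may assume that $g'$ agrees with $g$ on the terms of the first kind. By the choice of $m$, we then have $g'(s)\equiv_{g(t)}g(s)$ for all $s\in X\cup Y$. By Lemma~\ref{lem:basic}\ref{b:lev}, $N$ has value at least $g(t)$ under $g$, contrary to~\eqref{eq:kill}.

\smallskip\noindent
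\emph{Step 4: the induction hypothesis.} Let $(P,Q)=(A,B)$ if $m\in Y$, and $(P,Q)=(B,A)$ otherwise. Put $P'=\Theta_P\land U_P$ and $Q'=\Theta_Q\land U_Q$, and add the conjunct $T$ on the side from which $\Diam_tT$ was chosen. By Step~3, $P'\land Q'\models m$. Both certificates have smaller modal depth, and $m$ is not a free variable of $P'$. So there is a separator $J$ for $(P',Q',m)$.

Let $G=\Diam J$ if $\Diam_tT$ was chosen from $P$, and $G=\Box J$ if it was chosen from $Q$. We claim that
\begin{equation}\label{eq:G}
P\models t\preceq G\qquad\text{and}\qquad Q\models G\preceq m.
\end{equation}
In checking this, we identify $t$ and $m$ with their values under the assignment at hand.

Suppose that $\Diam_tT$ was chosen from $P$. If $P$ has value $1$ at $w$, then there is a world $v$ such that both $R(w,v)$ and the value of $P'$ at $v$ are at least $t$. So $\Diam J$ is at least $t$. If $Q$ has value $1$ at $w$, then $Q'$ is at least $R(w,v)$ at every $v$. Since $J\land Q'\models m$, it follows that $\Diam J$ is at most $m$.

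Suppose that $\Diam_tT$ was chosen from $Q$. If $P$ has value $1$ at $w$, then $P'$, and hence $J$, is at least $R(w,v)$ at every $v$. So $\Box J$ has value $1$. Now let $Q$ have value $1$ at $w$; we may assume that $m<1$. The terms $m$ and $t$ both belong to the side of $Q$, and $g(m)<g(t)$. By Step~1, $m\prec t$ is therefore a conjunct of $Q$, so $m<t$. There is a world $v$ such that both $R(w,v)$ and the value of $Q'$ at $v$ are at least $t$. At $v$, the value of $J$ is at most $m$, and so less than $R(w,v)$. Hence $\Box J$ is at most $m$. This proves~\eqref{eq:G}.

\smallskip\noindent
\emph{Step 5: the separator.} Let $q$ be a new propositional variable. Add $t\preceq q$ to $P_0$ and $q\preceq m$ to $Q_0$, and call the results $A_1$ and $B_1$, according to their sides. By \eqref{eq:mtc} and~\eqref{eq:lin}, $A_1\land B_1\models c$. Proposition~\ref{prop:KL} gives a propositional separator $K$ for $(A_1,B_1,c)$. By~\eqref{eq:G}, we have $A\models K[G/q]$ and $K[G/q]\land B\models c$.

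It remains to check polarities. If $P=A$, then $q$ is only positive in $K$, and $J$ satisfies the polarity condition for $(A,B)$. If $P=B$, then $q$ is only negative in $K$, and $J$ satisfies the polarity condition for $(B,A)$. In both cases $K[G/q]$ is a separator for $(A,B,c)$.
\end{proof}

\begin{theorem}[Interpolation]\label{thm:int}
Any two crossing sentences with $\phi\models\psi$ have a crossing sentence as a Lyndon interpolant.
\end{theorem}

\begin{proof}
Let $c$ be a new value variable, $A=[\top\preceq\phi]$ and $B=[\psi\preceq c]$. By Proposition~\ref{prop:cert}, $A$ is equivalent to $\phi$ and $B$ to $\psi\to c$. So $A\land B\models c$, and Lemma~\ref{lem:sep} gives a separator $J$. It is a sentence because $A$ is, and $\phi\models J$. Giving $c$ the value of $\psi$ shows that $J\models\psi$. The polarity condition follows from Proposition~\ref{prop:cert}\ref{c:p}.
\end{proof}

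We turn to minimality. An \emph{extension} of the modal language is a set $L$ of formulas with the following properties. Each $\chi\in L$ has a finite set $\sig(\chi)$ of propositional variables. It has a value in $[0,1]$ at every world of every model, and this value does not depend on the variables outside $\sig(\chi)$. Finally, $L$ contains the modal formulas, with their usual variables and values. We say that $L$ has \emph{Craig interpolation} if, whenever $\phi,\psi\in L$ satisfy $\phi\le\psi$ everywhere, there is $\chi\in L$ with $\phi\le\chi\le\psi$ everywhere and $\sig(\chi)\subseteq\sig(\phi)\cap\sig(\psi)$.

The \emph{$d$-unravelling} of $(\M,w)$ consists of the tree of paths from $w$ with at most $d$ steps, together with a copy of $\M$. A path ending in $v$ has the valuation of $v$. It has an edge of value $R(v,v')$ to its extension by $v'$ or, if it already has $d$ steps, to the copy of $v'$. An extension is \emph{unravelling-invariant} if its formulas have the same value at $w$ and at the root of each $d$-unravelling of $(\M,w)$. This is a weak form of bisimulation invariance. By induction on formulas, all of $\LE$ has this property.

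\begin{theorem}[Minimality]\label{thm:min}
For every crossing sentence $\phi$ there are modal formulas $\phi_*\models\phi^*$ such that, in any unravelling-invariant extension, every Craig interpolant for them is equivalent to $\phi$. Hence the crossing sentences form the least expressive unravelling-invariant extension with Craig interpolation.
\end{theorem}

\begin{proof}
We simulate value variables by propositional ones. Put
\[
\rho_k(q)=\bigwedge_{j<k}\Box^j\bigl((q\to\Box q)\land(\Diam q\to q)\bigr).
\]
For quantifier-free $\gamma$ of modal depth at most $k$, we have
\begin{equation}\label{eq:rig}
\rho_k(q)\land(x\tto q)\models\gamma\tto\gamma[q/x].
\end{equation}
This is proved by induction on $\gamma$. In the modal step, \eqref{eq:kappa} shows that the left-hand side entails $\Box(\rho_{k-1}(q)\land(x\tto q))$, and $\Box(\delta\tto\delta')$ entails both $\Box\delta\tto\Box\delta'$ and $\Diam\delta\tto\Diam\delta'$.

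For $C\in\LE$, obtain $C^\circ$ by replacing, from the inside out, each subformula $\exists x\gamma$ by $\rho_k(q_x)\land\gamma[q_x/x]$. Here $k$ is the modal depth of $\gamma$, and each quantifier receives its own new variable $q_x$. This does not change the modal depth. By~\eqref{eq:rig}, with $x$ given the current value of $q_x$, each replacement entails the formula that it replaces. So $C^\circ\models C$ whenever all quantifiers of $C$ occur positively, as they do in certificates.

Using disjoint sets of new variables, define
\[
\phi_*=\bigl(\exists x(x\land[x\preceq\phi])\bigr)^\circ,\qquad
\phi^*=\bigl(\exists y[\phi\preceq y]\bigr)^\circ\to q_y .
\]
Proposition~\ref{prop:cert}\ref{c:s} gives $\phi_*\models\phi$. If the antecedent of $\phi^*$ has value $1$ at $w$, then by~\eqref{eq:rig} so does $[\phi\preceq y]^\circ$, with $y$ given the value $e(w,q_y)$. In that case $e(w,\phi)\le e(w,q_y)$. Hence $\phi\models\phi^*$.

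Let $d$ bound the modal depths of these formulas, and consider the $d$-unravelling of any $(\M,w)$. Let $v$ be a path with $j$ steps, and let $C$ be a certificate of modal depth at most $d-j$. If $v,g\Vdash C$, then the new variables of $C^\circ$ can be interpreted on the subtree rooted at $v$ so that $e_g(v,C^\circ)=1$. This follows by induction on $C$. For a quantifier $\exists z$, including the one in $\Box_z$, let $q_z$ be constantly equal to the witness on the subtree where the quantifier is evaluated. The choices do not conflict, because different conjuncts have different new variables and different successors have disjoint subtrees.

Now let $r=e(w,\phi)$. By Proposition~\ref{prop:cert}\ref{c:c}, both $[x\preceq\phi]$ and $[\phi\preceq y]$ hold at the root, in the sense of $\Vdash$, when $x$ and $y$ have value $r$. Let $q_x$ and $q_y$ be constantly $r$, and interpret the other new variables as above. Then $\phi_*$ and $\phi^*$ both have value $r$ at the root, and so does any interpolant $\chi$. Since $\sig(\chi)$ contains no new variable and $\chi$ is unravelling-invariant, $\chi$ has value $r$ at $(\M,w)$.

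The last assertion now follows from Theorem~\ref{thm:int}.
\end{proof}

The implications of Proposition~\ref{prop:arity} can be interpolated by storing the values of $\bar p$ before moving to a successor. Theorem~\ref{thm:min} shows that storing values is not enough in general.

\begin{proposition}\label{prop:freeze}
Some valid implication between modal formulas has no freeze sentence as a Craig interpolant.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:min}, it suffices to show that no freeze sentence is equivalent to the sentence $\chi$ of Example~\ref{ex:cross}. In $\M_n$, give $a_i$ and $b_i$ the \emph{rank} $\min(i,n+1-i)$, and give $0$ and $1$ the rank $0$. The values of $p$ and $q$ at a leaf have the same rank, which we call the rank of the leaf. For $n>2j$, the values of rank at most $j$ in $\M_n$ and $\M_{n+1}$ correspond under an order isomorphism, and so do the leaves.

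We claim that for every freeze formula $\phi$ and every $j$ there is $j'$ with the following property. For all large $n$, corresponding assignments of rank at most $j$ give $\phi$ corresponding values of rank at most $j'$ at the two roots. For atoms, propositional connectives and $\downarrow$, this follows at once by induction.

Consider $\Box\alpha$ or $\Diam\alpha$. By Lemma~\ref{lem:basic}\ref{b:aut}, the value of $\alpha$ at a leaf is $0$, $1$, or the value of one of its symbols, and the order type of these values determines which. So corresponding leaves of rank at most $j$ give corresponding values. The leaves of rank greater than $j$ with a fixed value of $s$ have a single order type over the assignment, the same in both models. On these leaves $\alpha$ is a constant of rank at most $j$, or agrees with $p$, or agrees with $q$. Its minimum and maximum on them therefore have rank at most $j+1$ and correspond. This proves the claim.

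Thus, for large $n$, a freeze sentence has value $1$ at the root of $\M_n$ iff it has value $1$ at the root of $\M_{n+1}$. This fails for $\chi$.
\end{proof}

We next consider frame conditions. Theorem~\ref{thm:int} also holds over reflexive models, that is, those with $R(w,w)=1$ for all $w$. To see this, recursively replace $\Box\alpha$ by $\alpha\land\Box\alpha$ and $\Diam\alpha$ by $\alpha\lor\Diam\alpha$. This translation preserves polarities, and it computes the value of a formula in the reflexive closure of a model. So it turns an implication valid over reflexive models into a valid one. An interpolant for the latter is an interpolant for the former over reflexive models.

Transitivity behaves differently. Call an extension \emph{effectively presented} if its formulas form a decidable set, $\sig$ is computable, and it is closed under the modal connectives and renaming of variables by computable operations with the usual effect on $\sig$.

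\begin{proposition}\label{prop:trans}
Let $\mathcal K$ be a class of finite crisp transitive frames that contains all finite frames with the universal relation. If an effectively presented extension $L$ has Craig interpolation over $\mathcal K$, then its set of $\mathcal K$-valid formulas is not recursively enumerable.
\end{proposition}

\begin{proof}
Suppose that it is. Then interpolants can be found by search. For each freeze formula $\phi$ we compute $\phi^L\in L$ whose value at $w$, over $\mathcal K$, is that of $\phi$ under the assignment $x\mapsto e(w,q_x)$. Atoms and propositional connectives are immediate. For $\sharp\in\{\Box,\Diam\}$, let $(\sharp\alpha)^L$ interpolate between
\[
\kappa(\bar q,\bar q')\land\sharp\alpha^L(\bar q')\qquad\text{and}\qquad
\kappa(\bar q,\bar q'')\to\sharp\alpha^L(\bar q''),
\]
where $\bar q$ lists the $q_x$ for the free $x$, and $\bar q',\bar q''$ are new. By~\eqref{eq:kappa} and Lemma~\ref{lem:basic}\ref{b:lev}, the required value lies between the values of these two formulas. It equals both when $\bar q'$ and $\bar q''$ are constantly equal to the values of $\bar q$ at $w$. So the interpolant is as required. For $\frz{x}{\alpha}\beta$, argue in the same way with $(q'_x\tto\alpha^L)\land\beta^L(q'_x)$ and $(q''_x\tto\alpha^L)\to\beta^L(q''_x)$. Hence the $\mathcal K$-valid freeze sentences are recursively enumerable.

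Translate first-order formulas in one binary relation $E$, without equality, by
\[
\begin{array}{ll}
(Exy)^\dagger=\Diam((p\tto x)\land(q\tto y)),\qquad&(\neg\sigma)^\dagger=\sigma^\dagger\to c,\\[.5ex]
(\sigma\land\sigma')^\dagger=\sigma^\dagger\land\sigma'^\dagger,&(\exists x\sigma)^\dagger=\Diam\frz{x}{r}\sigma^\dagger .
\end{array}
\]
Here $p,q,r$ are propositional variables and $c$ is a value variable. Suppose that $g(c)<1$ and that $C$ is a nonempty set of worlds, each of which has exactly $C$ as its set of successors. For $v,v'\in C$, let $E(v,v')$ hold if $(Exy)^\dagger$ exceeds $g(c)$ on $C$ when $x,y$ have the values $e(v,r),e(v',r)$. By induction, $(C,E)$ satisfies a sentence $\sigma$ iff $\sigma^\dagger$ exceeds $g(c)$ on $C$.

Consider the freeze sentence
\[
\frz{c}{s}\bigl((\Diam\top\land\Box(\Diam\top\land\sigma^\dagger))\to c\bigr).
\]
If it has value less than $1$ at $w$, then finiteness and transitivity provide such a set $C$ among the successors of $w$, and $\sigma$ has a finite model.

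Conversely, let $(D,E)$ be a finite model of $\sigma$. Choose distinct numbers $a_i\in(0,\frac12)$ for $i\in D$, and take the universal frame on $D\times D$. At $(i,j)$, let $s=\frac12$ and $r=a_i$. Let $(p,q)$ be $(a_i,a_j)$ if $E(i,j)$, and $(0,0)$ otherwise. The first projection maps the induced structure onto $(D,E)$, preserving and reflecting $E$. So that structure satisfies $\sigma$, and the sentence has value $\frac12$.

Thus the sentence is $\mathcal K$-valid iff $\sigma$ has no finite model. By Trakhtenbrot's theorem, the sentences in this signature that have no finite model are not recursively enumerable (see~\cite{BGG}). This is a contradiction.
\end{proof}

Finally, we return to arbitrary frames and show that the repair does not increase the complexity.

\begin{theorem}\label{thm:pspace}
The validity problem for crossing sentences is PSPACE-complete.
\end{theorem}

\begin{proof}
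Classical $\mathbf K$ is PSPACE-hard~\cite{Lad} and embeds in both $\GW$ and $\GWC$~\cite{FFGR}. This gives the lower bound.

For the upper bound, we first reduce the general setting to the crisp one. Take a new propositional variable $r$, and recursively replace $\Box\alpha$ by $\Box(r\to\alpha)$ and $\Diam\alpha$ by $\Diam(r\land\alpha)$. A crisp countermodel for the result yields a countermodel for the original sentence, with edges $R(w,v)\land e(v,r)$. Conversely, a countermodel for the original sentence can be unravelled and cut at the modal depth. In the resulting tree, let $r$ record the value of the incoming edge.

In the crisp setting, only the last clause of Fig.~\ref{fig:cert} duplicates subformulas. As we now need only the reading $\Vdash$, we replace that clause by
\[
\exists x_1\exists x_2\Bigl((x_1\preceq x_2)\land\bigl(F(x_1)\lor(x_2\preceq\bot)\bigr)\land\bigl(H(x_2)\lor(\top\preceq x_1)\bigr)\land E\Bigr).
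\]
Here $E$ says that one of the intervals $[x_1,x_2)$ and $(x_1,x_2]$ contains no \emph{relevant} value. The relevant values are those of $\bot$, $\top$, $t$ and the free value variables of $\exists x(\alpha\land\beta)$, together with the values of its propositional variables at worlds within its modal depth. Using iterated boxes, and writing $p<z$ as $\exists y((p\preceq y)\land(y\prec z))$ and dually, we obtain $E$ as a certificate of polynomial size.

We check that the new clause holds iff $I\cup K=[0,1]$, in the notation of Proposition~\ref{prop:cert}. Suppose that it holds. If $x_2=0$, then $0\in K$, and if $x_1=1$, then $1\in I$. Otherwise $x_1\in I$ and $x_2\in K$. By $E$ and Lemma~\ref{lem:basic}\ref{b:aut}, either $[x_1,x_2)\subseteq I$ or $(x_1,x_2]\subseteq K$, so $I\cup K=[0,1]$. Conversely, take $x_1=x_2=1$ if $1\in I$, and $x_1=x_2=0$ if $0\in K$. In the remaining case, take $a<b$ as in Proposition~\ref{prop:cert} and a point $u\in(a,b)$. Use $(x_1,x_2)=(u,b)$ if $u\in I$, and $(a,u)$ otherwise.

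Each subformula is now translated once. So $\exists c((c\prec\top)\land[\phi\preceq c])$ can be computed in polynomial time, and it is $\Vdash$-satisfiable iff $\phi$ is not valid.

We decide satisfiability by a depth-first search, as is done for description logics with concrete domains~\cite{Lutz}. A call receives a set of subcertificates and an order type of their free variables together with $0$ and $1$. It decomposes conjunctions and guesses disjuncts. It extends the order type by guessing positions for the existential variables and for the propositional variables at the current world, and it checks the atoms. Then, for each $\Diam_\top T$ obtained, it makes a recursive call on $T$ together with $U[\top/x]$ for all $\Box_xU$ obtained. The order type of the value variables is passed to that call.

A satisfying model yields successful guesses. Conversely, since $[0,1]$ is dense, every realization of an order type extends to a realization of any extension of that type. By induction, a successful call therefore has a finite tree model for \emph{every} realization of its input type. So the models for the recursive calls can be chosen with the same assignment and joined under one root. The recursion depth is bounded by the modal depth, and each call uses polynomial space. Savitch's theorem completes the proof.
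\end{proof}

\section{Conclusions and Future Work}

Over finite models, the crossing quantifier is both necessary and sufficient for interpolation in unravelling-invariant extensions of $\GW$ and $\GWC$, and adding it keeps validity in PSPACE. Its two halves play complementary roles. Monotonicity lets separators be combined across a comparison of private values (Lemma~\ref{lem:split}). It also lets a universal statement about truth values be certified by a single interval (Proposition~\ref{prop:cert}), which is why the enlarged language needs no further repair.

Since validity is decidable, interpolants can be computed by search. We have not determined their optimal size. It would also be useful to extend the calculus of~\cite{FFGR} to crossing formulas, so that interpolants can be read off derivations.

Proposition~\ref{prop:arity} applies to the non-witnessed logic $\GK$, but our positive results do not. They use intervals that are free of the values of a model, and in an infinite model such intervals need not exist. We leave open whether $\GK$ has a least extension with interpolation, and whether it has a decidable one.

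\begin{thebibliography}{99}\small

\bibitem{AH} R.~Alur and T.~A.~Henzinger. A really temporal logic. \emph{J.~ACM} 41(1), 1994.

\bibitem{ABM} C.~Areces, P.~Blackburn and M.~Marx. Repairing the interpolation theorem in quantified modal logic. \emph{Ann. Pure Appl. Logic} 124, 2003.

\bibitem{BV} M.~Baaz and H.~Veith. Interpolation in fuzzy logic. \emph{Arch. Math. Logic} 38:461--489, 1999.

\bibitem{BGG} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{CR10} X.~Caicedo and R.~O.~Rodr\'iguez. Standard G\"odel modal logics. \emph{Studia Logica} 94(2), 2010.

\bibitem{CR15} X.~Caicedo and R.~O.~Rodr\'iguez. Bi-modal G\"odel logic over $[0,1]$-valued Kripke frames. \emph{J.~Logic Comput.} 25(1), 2015.

\bibitem{tC} B.~ten Cate. Interpolation for extended modal languages. \emph{J.~Symbolic Logic} 70(1), 2005.

\bibitem{tCC} B.~ten Cate and J.~Comer. Craig interpolation for decidable first-order fragments. FoSSaCS 2024. Extended version: arXiv:2310.08689.

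\bibitem{CHN} J.~Christ, J.~Hoenicke and A.~Nutz. Proof tree preserving interpolation. TACAS 2013.

\bibitem{FFGR} M.~Ferrari, C.~Fiorentini, P.~Giardini and R.~O.~Rodriguez. A G\"odel modal logic over witnessed models. AiML 2026. arXiv:2606.31906.

\bibitem{FFR} M.~Ferrari, C.~Fiorentini and R.~O.~Rodriguez. A G\"odel modal logic over witnessed crisp models. TABLEAUX 2025.

\bibitem{FS} \emph{Fischer-Servi logic does not have interpolation}. arXiv preprint, 2026; as cited in~\cite{GSW}.

\bibitem{GSW} S.~Gebhart, L.~Schr\"oder and P.~Wild. Non-expansive fuzzy modal logic has uniform interpolation. arXiv:2610.32335, 2026.

\bibitem{KL} R.~Kuznets and B.~Lellmann. Interpolation for intermediate logics via hyper- and linear nested sequents. \emph{Advances in Modal Logic} 12, 2018.

\bibitem{Lad} R.~E.~Ladner. The computational complexity of provability in systems of modal propositional logic. \emph{SIAM J.~Comput.} 6(3), 1977.

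\bibitem{Lutz} C.~Lutz. PSpace reasoning with the description logic $\mathcal{ALCF}(\mathcal D)$. \emph{Logic J.~IGPL} 10(5), 2002.

\bibitem{Mak} L.~L.~Maksimova. Craig's theorem in superintuitionistic logics and amalgamable varieties of pseudo-Boolean algebras. \emph{Algebra and Logic} 16:427--455, 1977.

\end{thebibliography}

\end{document}
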